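# The approximation threshold of connected facility leasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the connected facility leasing problem, clients arriving over time are served by leased facilities. Each leased facility must be joined to a root by permanent core edges, which cost $M$ times their length. De Lima, San Felice and Lee gave a 7.39-approximation for $M=1$ and left the case $M>1$ open. For the offline problem, with the time horizon listed explicitly in the input, we give a deterministic $\mathrm{O}(\lg\lg n/\lg\lg\lg n)$-approximation for every $M\ge1$, where $n$ is the number of requests. Under the Exponential Time Hypothesis, this is optimal up to a constant factor, even on tree metrics. We also obtain the factors $\mathrm{O}(K^2)$, where $K$ is the number of leasing types, and $\mathrm{O}(\lg 2M)$, and we lower the factor for $M=1$ to 4.39.

**Keywords:** leasing optimization, connected facility location, approximation algorithms, hardness of approximation

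## 1 Introduction

A **leasing problem** offers each resource for several durations, and a demand can use only resources whose lease is running when it arrives. Meyerson [15] introduced this model with the parking permit problem. For the **facility leasing problem** (FLe) with $K$ leasing types, Anthony and Gupta [2] gave an $\mathrm{O}(K)$-approximation, and Nagarajan and Williamson [17] gave a 3-approximation.

In the **connected facility location problem**, the open facilities must be joined by a core tree, whose length is multiplied by a scale factor $M$. This problem has constant-factor approximations for every $M$ [21, 7].

De Lima, San Felice and Lee [12] studied the **connected facility leasing problem** (CFLe), where facilities are leased and the core is permanent. For $M=1$ they proved the factor $6+\alpha_{\mathrm{ST}}$, where $\alpha_{\mathrm{ST}}$ is the factor for the Steiner tree problem. One may take $\alpha_{\mathrm{ST}}=1.39$ [4], or $1.288$ by a recent preprint [11]. For $M>1$, they showed that their algorithm has factor $\Omega(M)$ and that a natural sample-and-augment algorithm has factor $\Omega(n)$. They asked whether a constant factor is possible. We know of no later result on this question.

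### 1.1 Our contribution

We give a deterministic $\mathrm{O}(\lg\lg n/\lg\lg\lg n)$-approximation for offline CFLe with an arbitrary scale factor (Theorem 1). We prove a matching lower bound under the **Exponential Time Hypothesis** (ETH) (Theorem 4). Thus, under ETH, the question of [12] has a negative answer. A constant factor does exist if $K$ or $M$ is bounded (Theorems 5 and 6), and for $M=1$ we obtain $3+\alpha_{\mathrm{ST}}$ (Theorem 7). As in [12], the input lists a client set for each of the $T$ instants, so polynomial running times may depend polynomially on $T$.

**Table 1.** Approximation factors for offline CFLe.

| setting | in [12] | in this paper |
|---|---|---|
| any $M$ | open | $\mathrm{O}(\min\{\lg\lg n/\lg\lg\lg n,\ K^2,\ \lg 2M\})$ |
| $M=1$ | $6+\alpha_{\mathrm{ST}}$ | $3+\alpha_{\mathrm{ST}}$ |
| hardness, $K$ and $M$ unrestricted | NP-hard | $\Omega(\lg\lg n/\lg\lg\lg n)$ under ETH |

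The algorithm first buys a backbone tree that ignores time. The rest of the core can then be taken to consist of short walks attached to the backbone, and polynomially many walks suffice (Section 2). Next, the algorithm goes through the distance scales and solves local problems exactly. Each walk of an optimum solution is charged at only a few scales, because at larger scales the backbone pays for substitutes (Section 3). The lower bound uses many scales to reuse the same leasing types, and couples the scales through shared long leases (Section 4). The remaining bounds are in Section 5.

We borrow several techniques. Aligned leases come from Meyerson [15]. The pruning of primal-dual solutions follows [10, 17, 19], and greedy augmentation follows Guha and Khuller [8]. We use region growing [3], with centers chosen as in the deterministic construction of [5], and the filtering and clustering of [20]. The lower bound adapts the set cover gadgets of [13, 6]. Like birthday repetition [1], it spreads a formula of size $N$ over about $\sqrt N$ groups.

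## 2 Connected facility leasing

An instance of CFLe has a finite metric $(V,d)$, facilities $F\subseteq V$, a root $r\in F$, a scale factor $M\ge1$, and client sets $D_1,\dots,D_T\subseteq V$. There are $K$ leasing types, with positive integer lengths $\delta_1,\dots,\delta_K$. A **lease** $(f,k,\hat t)$ costs $\gamma_k^f\ge0$ and is active during $[\hat t,\hat t+\delta_k)$. Leases at $r$ are free.

A **request** $c$ is a client of some $D_t$ together with its instant $t_c=t$. In distances we identify $c$ with its vertex. A solution buys leases, assigns each of the $n$ requests to a lease active at its instant, and buys core edges that connect the leased facilities to $r$. It pays for the leases, for the assignment distances, and $M$ times the core length. We denote these three costs in an optimum solution by $L^*$, $C^*$ and $S^*$, and their sum by $\mathrm{opt}$. We write $\mathrm{Ball}(x,R)$ for a closed ball and $a^+$ for $\max\{a,0\}$.

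Let $\Delta=\max_c d(c,r)$. Then $\Delta\le\mathrm{opt}\le n\Delta$. We assume $\Delta>0$ and discard the facilities farther than $n\Delta$ from $r$. Put
$$q=\lceil2\lg n\rceil+2,\qquad \mathcal P=\{2^i\Delta/n:0\le i<q\}.$$
Rounding a number $x\le n\Delta$ up to $\mathcal P$ gives at most $\max\{2x,\Delta/n\}$.

### 2.1 Sites and permits

For a tree $H\ni r$, let $d(H)$ be its length and $h(v)$ the distance from $v$ to its vertex set. Minimizing $M\,d(H)+\sum_c h(c)$ is the single-sink rent-or-buy problem, which has a deterministic constant-factor approximation [21]. The optimum core shows that its value is at most $\mathrm{opt}$. We therefore compute a **backbone** $H$ with
$$M\,d(H)+\sum_c h(c)=\mathrm{O}(\mathrm{opt}).\tag{1}$$

A **window** of order $i$, for $0\le i\le\lceil\lg T\rceil$, is an interval $(a2^i,(a+1)2^i]$ with $a$ an integer and $0\le a2^i<T$. Any two windows are nested or disjoint. Let $i_k=\min\{\lceil\lg\delta_k\rceil,\lceil\lg T\rceil\}$. The **profile** of a facility $f$ is the function
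$$\varphi_f(p)=\max\{i_k:\gamma_k^f\le p\}\qquad(p\in\mathcal P),$$
where $\max\emptyset=-1$. If a window has order at most $\varphi_f(p)$, then two leases at $f$, of total cost at most $2p$, cover its instants in $[T]$. The profile of a set of facilities is the pointwise maximum of their profiles. The root has the largest profile. Since profiles are nondecreasing, there are at most $2^{q+\lceil\lg T\rceil+1}=\mathrm{O}(n^2T)$ of them.

For each $u\in F$, consider the walks on $F$ that start at $u$ and have length at most $h(u)/2$. Fix one such walk for each profile that they attain, and call it a **site**. All sites are found by shortest-path computations on pairs (facility, profile). A site $\sigma$ has a **head** $u_\sigma=u$, a profile $\varphi_\sigma$, and a **height** $\eta_\sigma$, which is $h(u)$ rounded up to $\mathcal P$. Define
$$o_\sigma=2M\,h(u_\sigma),\qquad d(c,\sigma)=d(c,u_\sigma)+h(u_\sigma)/2 .$$
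The **opening cost** $o_\sigma$ suffices to join the walk to $H$, and each facility on the walk is within $d(c,\sigma)$ of $c$. The site with head $r$ is the root site.

A **permit** is a triple $(\sigma,I,p)$, where $p\in\mathcal P$ is its price and $I$ is a window of order at most $\varphi_\sigma(p)$. It **covers** the requests $c$ with $t_c\in I$. A **plan** opens sites, buys permits at open sites, and assigns each request to a bought permit that covers it. Its **purchase cost** is the sum of the opening costs and prices. Its **connection cost** is the sum of the distances $d(c,\sigma)$ from requests to their sites. Together with $H$, a plan gives a CFLe solution of cost at most $M\,d(H)$, plus twice the purchase cost, plus the connection cost.

**Lemma 1.** *There are a plan of purchase cost at most $10\,\mathrm{opt}$, using only windows of orders $i_1,\dots,i_K$, and numbers $\xi_c$ with $\sum_c\xi_c=\mathrm{O}(\mathrm{opt})$, such that the site $\sigma_c$ of each request $c$ satisfies*
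$$\max\{h(c),\ \eta_{\sigma_c},\ d(c,\sigma_c)\}\le\xi_c .$$

*Proof.* Take an optimum solution without unused leases. Walk around its core tree from $r$, for a length of at most $2S^*/M$, and list the leased facilities by first visit. Split the list into pieces as follows. The first unplaced facility $u$ is the head of a new piece, which takes all facilities first visited within length $h(u)/2$ after $u$.

The stretch from a head $u$ to the next head, or back to $r$ for the last head, has length at least $h(u)/2$. Hence $\sum_u h(u)\le4S^*/M$. For each piece, open the site with the same head and profile. This costs at most $8S^*$.

Replace each lease $(f,k,\hat t)$ by at most two permits of order $i_k$ at the site of $f$'s piece, each with price $\gamma^f_k$ rounded up to $\mathcal P$. There are at most $n$ leases, so the prices sum to at most $4L^*+2\Delta$. The purchase cost is thus at most $10\,\mathrm{opt}$.

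If $c$ was served by $f$, put $\xi_c=4(d(c,f)+h(c))+\Delta/n$. These numbers sum to $\mathrm{O}(\mathrm{opt})$ by (1). The head $u$ of $f$'s piece has $d(u,f)\le h(u)/2$, so $h(u)\le2h(f)\le2(d(c,f)+h(c))$. This gives $\eta_{\sigma_c}\le\xi_c$ and $d(c,\sigma_c)\le d(c,f)+h(u)\le\xi_c$. □

We call this the **reference plan**. It is used only in the analysis.

### 2.2 Three subroutines

**Buying permits for one profile.** Suppose we are given a profile $\varphi$ and a penalty for each request. We want pairs $(I,p)$, with $I$ of order at most $\varphi(p)$, that minimize the total price plus the penalties of the uncovered requests. The optimum inside a window is the smaller of its cheapest price and the sum of the optima of its two halves. For a single instant, the second option is the sum of its penalties. This recursion takes polynomial time.

**Bidding.** Consider a collection of items. Each item $\ell$ has a site $\sigma(\ell)$, a nonnegative weight, and a set $E_\ell$ of eligible requests. Any two sets $E_\ell$ are nested or disjoint.

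A **bid** of a request $c$ has a radius $R$ and a cap. It **reaches** the items $\ell$ with $c\in E_\ell$ and $d(c,\sigma(\ell))\le R$, and it pays the same amount to all of them. This amount is the largest number, up to the cap, for which no item is paid more than its weight in total. The bid **succeeds** if, right after it, some item that it reaches is fully paid. Otherwise its amount equals its cap.

**Lemma 2.** *Suppose bids are made in nondecreasing order of radius. In polynomial time we can select items, of total weight at most the sum of the amounts, with the following property. If $c$ made a successful bid of radius $R$, then some selected item $\ell$ has $c\in E_\ell$ and $d(c,\sigma(\ell))\le3R$.*

*Proof.* Scan the fully paid items by nonincreasing $|E_\ell|$. Select an item unless a positive bid reaches both it and an item already selected. Each positive bid reaches at most one selected item, which gives the weight bound.

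Suppose a bid of $c$ with radius $R$ succeeded because of an item $\ell$ that is not selected. Then a positive bid of some $c'$ reaches both $\ell$ and a selected item $\ell'$ with $|E_{\ell'}|\ge|E_\ell|$. Both sets contain $c'$, so $c\in E_\ell\subseteq E_{\ell'}$. No positive bid reaches $\ell$ once it is fully paid, so the bid of $c'$ has radius at most $R$. The triangle inequality gives $d(c,\sigma(\ell'))\le3R$. □

**Greedy augmentation.** Suppose each request has a value $\rho_c\ge0$. Buying a permit at $\sigma$ lowers $\rho_c$ to $\min\{\rho_c,d(c,\sigma)\}$ for every request $c$ that it covers.

**Lemma 3.** *Given $\Gamma\ge2$ and values with $\sum_c\rho_c=\mathrm{O}(\Gamma)\cdot\mathrm{opt}$, we can reach $\sum_c\rho_c=\mathrm{O}(\mathrm{opt})$ in polynomial time, with purchase cost $\mathrm{O}(\lg\Gamma)\cdot\mathrm{opt}$.*

*Proof.* For a set $Y$ of permits, let $p(Y)$ be its price, and let $G(Y)$ be the decrease of $\sum_c\rho_c$ that buying it would cause. For each $\lambda=2^{\lceil\lg\Gamma\rceil},\dots,4,2,1$, make one pass over the sites. At site $\sigma$, find a set $Y$ of permits at $\sigma$ that maximizes $G(Y)-\lambda p(Y)$. This is the first subroutine, with penalties $(\rho_c-d(c,\sigma))^+/\lambda$. If $G(Y)\ge\lambda(p(Y)+o_\sigma)$, open $\sigma$ and buy $Y$.

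Let $\sigma$ be a reference site, with reference permits $Y^*$. We claim that after $\sigma$ is processed,
$$G(Y^*)\le\lambda(p(Y^*)+o_\sigma).$$
If nothing was bought, this follows from the optimality of $Y$. Otherwise, the new gain of $Y^*$ is the old value of $G(Y\cup Y^*)-G(Y)$, which is at most $\lambda p(Y^*)$, again by optimality.

Gains never increase. Summing over the reference sites, after the pass we have $\sum_c\rho_c\le\sum_c\xi_c+10\lambda\,\mathrm{opt}$. Hence every pass starts with $\sum_c\rho_c=\mathrm{O}(\lambda)\cdot\mathrm{opt}$. It spends at most $1/\lambda$ times this sum, which is $\mathrm{O}(\mathrm{opt})$. The last pass has $\lambda=1$. □

## 3 Connected facility leasing with an arbitrary scale factor

Set
$$\Lambda=q^3,\quad \beta=\lceil\sqrt{\lg\Lambda}\,\rceil,\quad g=\lceil2\beta\lg\Lambda\rceil,\quad s=4g+7,\quad \alpha=\beta+\lceil\log_\beta\Lambda\rceil .$$
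Then $\beta\ge2$ and $\alpha=\mathrm{O}(\lg\lg n/\lg\lg\lg n)$. Let $R_j=\beta^j\Delta/n$ and $J=\lceil\log_\beta n\rceil$, so that $J\le q$ and $R_J\ge\Delta$. The algorithm works on the **levels** $j=0,\dots,J-1$. We describe its three components first.

**Free sites.** Fix a closed walk around $H$ from $r$, of length $2d(H)$. For each $\eta\in\mathcal P$ and each integer $1\le i\le2d(H)/\eta$, put an **$\eta$-token** on the last vertex visited at or before length $i\eta$. Several tokens may share a vertex. Following the walk forward from a vertex $v$ of $H$ shows that, for every integer $a\ge1$,
$$\mathrm{Ball}(v,a\eta)\text{ contains }r\text{ or at least }a\ \eta\text{-tokens}.\tag{2}$$

Let $\sigma$ be a site with $\eta_\sigma\le R_j$. It is **dense** at level $j$ if $\mathrm{Ball}(u_\sigma,sR_j)$ contains $r$ or at least $\Lambda$ $\eta_\sigma$-tokens. Otherwise it is **live** at level $j$. By (2), a live site has $\eta_\sigma\le R_j<(\Lambda+1)\eta_\sigma$. So each site is live at $\mathrm{O}(\alpha)$ levels.

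**Lemma 4.** *In polynomial time we can find a set of **free sites**, including the root site, with total opening cost at most $4M\,d(H)$ and the following property. If $(\sigma,I,p)$ is a permit and $\sigma$ is dense at level $j$, then some free site $\sigma'$ has a permit $(\sigma',I,p)$ and satisfies $d(u_\sigma,u_{\sigma'})\le4sR_j$ and $h(u_{\sigma'})\le R_j$.*

*Proof.* For each $\eta\in\mathcal P$ and each level $j$, consider the vertices $x$ for which $\mathrm{Ball}(x,sR_j)$ contains at least $\Lambda$ $\eta$-tokens. Choose a maximal subset of them with pairwise distances greater than $2sR_j$. Their balls are disjoint, so at most $2d(H)/(\Lambda\eta)$ vertices are chosen.

For each chosen $x$ and each $p\in\mathcal P$, consider the sites of height $\eta$ with head in $\mathrm{Ball}(x,2sR_j)$. If there are any, declare free one whose profile is largest at $p$. Each such site costs at most $2M\eta$, so the total is at most $4q^2J\,M\,d(H)/\Lambda\le4M\,d(H)$.

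Now let $\sigma$ be dense at level $j$. If $r\in\mathrm{Ball}(u_\sigma,sR_j)$, take the root site. Otherwise $u_\sigma$ is within $2sR_j$ of a vertex $x$ chosen for $(\eta_\sigma,j)$, and we take the site declared free for $x$ and $p$. □

**Clusters.** At level $j$ we cluster a set $Y$ of requests, all with $h(c)\le R_j$. While $Y\ne\emptyset$, choose $x\in Y$ that maximizes $|Y\cap\mathrm{Ball}(x,4R_j)|$, and let $Y_i=Y\cap\mathrm{Ball}(x,4iR_j)$.

- If $|Y_{i+1}|\le(1+\frac1{2\beta})|Y_i|$ for some $i\in[g]$, make $Y_i$ a **cluster**, mark the requests of $Y_{i+1}\setminus Y_i$ as **boundary**, and delete $Y_{i+1}$ from $Y$.
- Otherwise mark $x$ as **crowded** and delete only $x$.

Clusters have diameter at most $8gR_j$ and are more than $4R_j$ apart. At most a $1/(2\beta)$ fraction of the requests is boundary.

**Lemma 5.** *If $x$ is crowded at level $j$ and $\xi_x\le R_j$, then $\sigma_x$ is dense at level $j$.*

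*Proof.* Since $x$ is crowded, $|Y_{g+1}|>(1+\frac1{2\beta})^g|Y_1|\ge\Lambda|Y_1|$. Let $u$ and $\eta$ be the head and height of $\sigma_x$. By Lemma 1, both $\eta$ and $d(x,u)$ are at most $R_j$. By (2), each $c\in Y_{g+1}$ is within $2R_j$ of $r$ or of an $\eta$-token. That point is within $2R_j+4(g+1)R_j+R_j=sR_j$ of $u$.

If $\sigma_x$ were live, then fewer than $\Lambda$ balls of radius $2R_j$ would cover $Y_{g+1}$. The requests of $Y$ in one such ball are within $4R_j$ of each other, so by the choice of $x$ there are at most $|Y_1|$ of them. This contradicts $|Y_{g+1}|>\Lambda|Y_1|$. □

**Local problems.** A site $\sigma$ is **allowed** for a cluster $C$ if $d(c,\sigma)\le R_j$ for some $c\in C$. No site is allowed for two clusters of the same level. The **local problem** of $C$ is to open allowed sites and buy permits at them. It minimizes the purchase cost plus $R_j$ times the number of uncovered requests of $C$.

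This problem can be solved exactly in polynomial time. Form a graph on the profiles, with an arc of cost $o_\sigma$ from $\varphi$ to $\max\{\varphi,\varphi_\sigma\}$ for each allowed $\sigma$. Shortest paths from the constant profile $-1$ give the cheapest set of sites attaining each profile. For each attainable profile, choose permits by the first subroutine of Section 2.2, and keep the best total.

**Input:** a CFLe instance

1. compute $H$ and the sites; open the free sites; let $U$ be the set of all requests;
2. **for** $j=0,\dots,J-1$ **do**
3. &emsp;**foreach** $c\in U$ **do** bid on the permits at free sites with radius $5sR_j$ and cap $R_j/\beta$; remove $c$ from $U$ if the bid succeeds;
4. &emsp;cluster $\{c\in U:h(c)\le R_j\}$;
5. &emsp;**foreach** cluster $C$ **do** buy an optimum local solution, and remove from $U$ the requests of $C$ that it covers;
6. buy the permits selected by Lemma 2 from the bids of all levels;
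7. cover each $c\in U$ by a permit of price $\Delta/n$ at the root site;
8. let $\rho_c$ be the distance from $c$ to the closest site with a bought permit covering $c$, and apply Lemma 3 with $\Gamma=s\beta\alpha$;
9. **return** the solution given by $H$ and the resulting plan.

**Algorithm 1:** Approximation algorithm for CFLe. In Line 3, the weight of a permit is its price, and its eligible requests are those it covers.

**Theorem 1.** *For every $M\ge1$, Algorithm 1 is a deterministic $\mathrm{O}(\lg\lg n/\lg\lg\lg n)$-approximation for offline CFLe. It runs in time polynomial in $T$ and the rest of the input.*

*Proof.* There are polynomially many sites and permits, and we have seen that each step takes polynomial time.

Let $U_j$ be the set $U$ at the start of level $j$, and let $U_J$ be the set left at the end. Let $P_j$ be the purchase cost of Line 5 at level $j$. Put $\Psi=\sum_{j<J}R_j|U_{j+1}|$, so that
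$$\sum_{j\le J}R_j|U_j|=\Delta+\beta\Psi.\tag{3}$$

Let $A_j$ be the cost of the reference sites that are live at level $j$, together with their reference permits. Let $Q_j=\{c:\xi_c>R_j\}$. Let $W_j$ be the set of requests $c\notin Q_j$ that make an unsuccessful bid at level $j$ and whose site $\sigma_c$ is dense at level $j$. We claim that
$$P_j+R_j|U_{j+1}|\le A_j+R_j\Big(|Q_j|+|W_j|+\frac{|U_j|}{2\beta}\Big).\tag{4}$$

For a cluster $C$, the sites $\sigma_c$ with $c\in C\setminus(Q_j\cup W_j)$ are live and allowed. Opening them with their reference permits is a local solution that leaves only requests of $Q_j\cup W_j$ uncovered. Different clusters use different sites, so these solutions have total purchase cost at most $A_j$. Line 5 does at least as well on the local objectives.

A request of $U_{j+1}$ outside all clusters is boundary, is crowded, or has $h(c)>R_j$. In the last two cases it lies in $Q_j\cup W_j$, by Lemmas 5 and 1. This proves (4).

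We now sum the terms of (4) over the levels. Each site is live at $\mathrm{O}(\alpha)$ levels, so $\sum_jA_j=\mathrm{O}(\alpha)\cdot\mathrm{opt}$. The radii grow geometrically, so $\sum_jR_j|Q_j|\le2\sum_c\xi_c=\mathrm{O}(\mathrm{opt})$.

To handle $W_j$, consider a reference permit $(\sigma,I,p)$ whose site is dense at some level. Apply Lemma 4 at the first such level to get a permit $(\sigma',I,p)$ at a free site. If $c\in W_j$ is assigned to this reference permit, then
$$d(c,\sigma')\le R_j+4sR_j+R_j/2\le5sR_j .$$
So the bid of $c$ at level $j$ reaches $(\sigma',I,p)$ and pays it $R_j/\beta$. Over all requests and levels, that permit receives at most $p$. Summing over the reference permits gives $\sum_jR_j|W_j|\le10\beta\,\mathrm{opt}$.

By (3), the last terms of (4) sum to at most $\Delta+\Psi/2$. Therefore
$$\sum_jP_j+\Psi/2=\mathrm{O}(\alpha)\cdot\mathrm{opt}.$$

The free sites cost $\mathrm{O}(\mathrm{opt})$, by Lemma 4 and (1). Line 6 costs at most $\sum_jR_j|U_j|/\beta\le\Delta+\Psi$, and Line 7 costs at most $\Delta$. So the purchase cost before Line 8 is $\mathrm{O}(\alpha)\cdot\mathrm{opt}$.

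A request removed at level $j$ in Line 3 has a covering permit within $15sR_j$, by Lemma 2. One removed in Line 5 has a covering permit within $(8g+1)R_j$. The requests of $U_J$ are within $R_J$ of the root. By (3), Line 8 starts with
$$\sum_c\rho_c\le15s(\Delta+\beta\Psi)=\mathrm{O}(s\beta\alpha)\cdot\mathrm{opt}.$$
Lemma 3 lowers this to $\mathrm{O}(\mathrm{opt})$. Since $\lg\Gamma=\mathrm{O}(\lg\lg\Lambda)=\mathrm{O}(\alpha)$, the additional purchase cost is $\mathrm{O}(\alpha)\cdot\mathrm{opt}$. Together with (1), this proves the theorem. □

## 4 Hardness of connected facility leasing

By the sparsification lemma [9], ETH implies that 3SAT formulas of size $N$ cannot be decided in time $2^{o(N)}$. We use two further known results. The parameters of this section are unrelated to those of Section 3.

A **label cover** instance has a bipartite graph $(A,B,\mathcal E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(a,v)$ if $\pi_e$ maps the label of $a\in A$ to the label of $v\in B$.

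**Theorem 2 ([16]; see also [14, Theorem 10]).** *For every $\nu=\nu(N)>0$, a 3SAT formula of size $N$ can be reduced, in time polynomial in $N$ and the output size, to a bi-regular label cover instance with $|\mathcal E|\le N^{1+o(1)}\mathrm{poly}(1/\nu)$ and $\lg|\Sigma|\le\mathrm{poly}(1/\nu)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\nu$ fraction of them.*

**Theorem 3 ([18]).** *For all $\ell$, $k$ and $\nu>0$, there is a family of $\mathrm{poly}(2^k,\lg\ell,1/\nu)$ strings of $\ell$ bits such that, for a uniformly chosen member, any $k'\le k$ positions take any given pattern with probability within $\nu$ of $2^{-k'}$. It can be built in time polynomial in its size and $\ell$.*

Fix a small constant $\varepsilon>0$ and a formula of large size $N$. Let $\tau$ be the largest power of two with $\tau^\tau\le N^\varepsilon$, so $\tau=\Theta(\lg N/\lg\lg N)$. Put
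$$\nu=\frac1{256\,\tau^{2\tau+2}},\qquad s=4\tau^{\tau+1},\qquad m=\lceil\sqrt N\,\rceil,$$
and apply Theorem 2. Theorem 3, with $k=2\tau\lg\tau$, gives an indexed family $\Omega$ of functions $\omega:\Sigma\to\{0,\dots,\tau-1\}$ such that
$$\Big|\Pr_{\omega\in\Omega}[\omega\text{ vanishes on }Z]-\tau^{-|Z|}\Big|\le\nu\qquad\text{whenever }|Z|\le2\tau .\tag{5}$$
For small enough $\varepsilon$, we have $|\mathcal E|\le N^{1.05}$, and each of $|\Omega|$, $s$ and $\lg|\Sigma|$ is at most $N^{0.05}$.

If $|A|<ms$, trying all labelings of $A$ decides the formula in time $2^{\mathrm{O}(N^{0.6})}$. So assume $|A|\ge ms$, and split $A$ into groups $A_1,\dots,A_m$ whose sizes differ by at most one. Let
$$\kappa=\lceil2|\mathcal E|/m\rceil\,|\Omega|=\mathrm{O}(N^{0.6}).$$
Give each pair $(e,\omega)$ a number $k(e,\omega)\in[\kappa]$, so that distinct pairs whose edges meet the same group get distinct numbers. Let $\theta$ be the degree of the vertices of $B$, and put
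$$w=s^{2\kappa+2m},\qquad W=\theta w,\qquad \Pi=s^{m-1}|B|\,|\Omega|,\qquad M=\frac{\Pi W}{s^m|A|}\ge1 .$$

**Metric.** Take a complete $s$-ary tree whose nodes have levels from 1 (the leaves) to $m$, and add $r$ as the parent of the top node. The edge from a node of level $b$ to its parent has length $s^{b+1}$. For each node $u$ of level $b$, each $a\in A_b$ and each $z\in\Sigma$, attach a facility $(u,a,z)$ to $u$ by an edge of length $s^b$. The nodes of level 1, which we still call leaves, are also facilities.

**Leases.** Each **short** type $k\in[\kappa]$ has length $\delta_k=s^{\kappa+2m+2k}$. One **long** type has length $\delta_{\kappa+1}=2\theta s^{\kappa+m}\delta_\kappa$. The costs are as follows.

- A facility $(u,a,z)$ of level $b$ charges $s^{\kappa+2m+k-b}$ for type $k=k(e,\omega)$, whenever $e$ is incident to $a$ and $\omega(\pi_e(z))\ne0$.
- Each leaf charges $\tau W$ for the long type.
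- Every other lease outside the root has the prohibitive cost $\tau\Pi W$.

**Requests.** There is one **period** for each triple $(x,v,\omega)$, where $x$ is a leaf, $v\in B$ and $\omega\in\Omega$. These $\Pi$ periods are intervals of length $\delta_{\kappa+1}$, separated by empty intervals of the same length.

Period $(x,v,\omega)$ contains one **batch** of requests for each edge $e=(a,v)$ at $v$. Let $a\in A_b$ and $k=k(e,\omega)$. The batch is located at the ancestor of $x$ of level $b$, and it consists of $s^{\kappa-k+b}$ **blocks**. Each block is an interval of length $\delta_k$ with one request every $s^{k+2b}$ instants. So the batch has $w/s^b$ requests. The blocks of a period are separated by $\delta_\kappa$ empty instants, and they fit by the choice of $\delta_{\kappa+1}$.

A short lease meets at most one block, and a long lease meets at most one period. The whole instance, with all its instants listed, is built in time $2^{\mathrm{O}((\kappa+m)\lg N)}\le2^{N^{0.7}}$.

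**Lemma 6.** *If the formula is satisfiable, then $\mathrm{opt}\le7\Pi W$.*

*Proof.* Let $z(\cdot)$ be a labeling that satisfies all edges. As the core, buy the $s$-ary tree, the edge to $r$, and the edges to all facilities $(u,a,z(a))$. Its length is $ms^{m+1}+s^m|A|\le2s^m|A|$, so it costs at most $2\Pi W$.

If $\omega(z(v))=0$, serve period $(x,v,\omega)$ by one long lease at $x$. By (5), this happens in at most a $2/\tau$ fraction of the periods, for a cost of at most $2\Pi W$.

In any other period, the batch of $e=(a,v)$ lies at a node $u$ whose facility $(u,a,z(a))$ offers type $k(e,\omega)$. Buy one such lease per block. This costs $w$ per batch, and at most $\Pi W$ in total.

Each request of level $b$ travels at most $2s^b$, so the assignments cost at most $2\Pi W$. □

**Lemma 7.** *If the formula is unsatisfiable, then $\mathrm{opt}>\tau\Pi W/16$.*

*Proof.* Suppose a solution costs at most $\tau\Pi W/16$. Then it uses no prohibitive lease. For a leaf $x$ and $a\in A_b$, let $Z_x(a)$ be the set of labels $z$ such that $(u,a,z)$ is leased at some time, where $u$ is the ancestor of $x$ of level $b$. All random choices below are uniform.

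The core is at least as long as the edges that attach the leased facilities $(u,a,z)$. A node of level $b$ lies above an $s^{b-m}$ fraction of the leaves. So the core has length at least $s^m\,\mathbb E_x\sum_a|Z_x(a)|$, and the choice of $M$ gives $\mathbb E_{x,a}|Z_x(a)|\le\tau/16$.

Call $e=(a,v)$ **small** for $x$ if $|Z_x(a)|\le\tau$, and put $Z_x(e)=\pi_e(Z_x(a))$. By bi-regularity and Markov's inequality, at most $1/16$ of the pairs $(x,e)$ are not small. Hence, for at least $7/8$ of the pairs $(x,v)$, at least half of the edges at $v$ are small.

Two edges $e,e'$ at $v$, possibly equal, **collide** if both are small and $Z_x(e)\cap Z_x(e')\ne\emptyset$. Fix $x$. Label each $a$ by a random element of $Z_x(a)$. Independently, label each $v$ by a random element of $Z_x(e')$, for a random edge $e'$ at $v$. Use an arbitrary label when the set is empty. If $e$ collides with the chosen $e'$, then $e$ is satisfied with probability at least $\tau^{-2}$. By Theorem 2, two independent random edges at a random $v$ therefore collide with probability at most $\tau^2\nu$.

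In period $(x,v,\omega)$, call the batch of $e$ **missed** if $e$ is small and $\omega$ vanishes on $Z_x(e)$. Let $\chi_e$ be the indicator of this event, and let $\mu_e=\tau^{-|Z_x(e)|}$. Summing over the small edges at $v$, put
$$\chi=\frac1\theta\sum_e\chi_e,\qquad \mu=\frac1\theta\sum_e\mu_e .$$
If $e$ and $e'$ are small and do not collide, then (5), applied to $Z_x(e)$, $Z_x(e')$ and their union, gives $\mathbb E_\omega[(\chi_e-\mu_e)(\chi_{e'}-\mu_{e'})]\le3\nu$. For colliding edges this expectation is at most 1. Thus
$$\mathbb E_{x,v,\omega}(\chi-\mu)^2\le\tau^2\nu+3\nu\le\tau^{-2\tau}/64 .$$
So $|\chi-\mu|\le\tau^{-\tau}/4$ in at least $3/4$ of the periods. Also $\mu\ge\tau^{-\tau}/2$ in at least $7/8$ of them. Hence at least half of the periods have at least $\theta\tau^{-\tau}/4$ missed batches.

We show that each such period costs at least $\tau W$. This is clear if it uses a long lease at a leaf, so suppose that it does not. Divide the cost of each short lease equally among the requests that it serves. Consider a request of a missed batch, with edge $e=(a,v)$ and type $k$, located at a node $u$ of level $b$.

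If the request is served outside the subtree of $u$, it travels at least $s^{b+1}$. Otherwise it uses a short lease, of some type $k'$, at a facility of level $b'\le b$. Since $s^{k+2b}$ divides every short length, this lease serves at most $\delta_{\min\{k,k'\}}/s^{k+2b}$ requests. So the share of the request is at least
$$\frac{s^{\kappa+2m+k'-b'}\cdot s^{k+2b}}{s^{\kappa+2m+2\min\{k,k'\}}}=s^{\,b+|k-k'|+(b-b')} .$$
If $k'=k$ and $b'=b$, the facility must be $(u,a,z)$ with $z\in Z_x(a)$ and $\omega(\pi_e(z))\ne0$. This is impossible for a missed batch. So the share is at least $s^{b+1}$.

Each missed batch therefore costs at least $sw$, and the period costs at least $sw\,\theta\tau^{-\tau}/4=\tau W$. No lease is counted in two periods. The solution thus costs at least $\tau\Pi W/2$, a contradiction. □

**Theorem 4.** *Under ETH, there is a constant $c_0>0$ such that no deterministic polynomial-time algorithm approximates CFLe within $c_0\lg\lg n/\lg\lg\lg n$ for all large $n$. This holds even on tree metrics, with $K$ and $M$ part of the input and all instants listed.*

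*Proof.* The instances above have $2^m\le n\le2^{N^{0.7}}$, so $\lg\lg n/\lg\lg\lg n=\mathrm{O}(\tau)$. For small enough $c_0$, the approximation factor is below $\tau/112$. By Lemmas 6 and 7, such an algorithm would decide the formula in time $2^{\mathrm{O}(N^{0.7})}$. □

The theorem also holds when costs must obey economies of scale. Replace each $\gamma_k^f$ by the cheapest cost of covering $\delta_k$ consecutive instants with leases at $f$. This preserves $\mathrm{opt}$. Since each length divides the next, the new costs are nondecreasing in $k$, and the costs per instant are nonincreasing.

## 5 Few leasing types or a small scale factor

**Theorem 5.** *For every $M\ge1$, offline CFLe has an $\mathrm{O}(K^2)$-approximation.*

*Proof.* Keep only the windows of orders $i_1,\dots,i_K$. Let $p_\sigma(I)$ be the cheapest price of a permit for $I$ at $\sigma$, which depends on $I$ only through its order. If there is no such permit, the price is infinite and the corresponding variables below are omitted. Solve the linear program
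$$\min\ \sum o_\sigma z_\sigma+\sum p_\sigma(I)\,y_{\sigma I}+\sum d(c,\sigma)\,x_{c\sigma I}$$
subject to $\sum_{\sigma,\,I\ni t_c}x_{c\sigma I}=1$ for each $c$, and $0\le x_{c\sigma I}\le y_{\sigma I}\le z_\sigma$. By Lemma 1, its value is $\mathrm{O}(\mathrm{opt})$.

Let $R_c$ be twice the fractional connection cost of $c$. At least half of the mass of $c$ lies on sites within $R_c$. Some window $I_c$ carries mass at least $1/(2K)$ on these sites. Let $p_c$ be a weighted median of the prices in that part. Then mass at least $1/(4K)$ has price at most $p_c$, and mass at least $1/(4K)$ has price at least $p_c$.

For each order separately, apply Lemma 2 to the requests whose window $I_c$ has that order. The items are the sites, with weights $o_\sigma$, and $c$ is eligible for $\sigma$ if $p_\sigma(I_c)\le p_c$. These sets are nested. The requests bid by nondecreasing $R_c$, with radius $R_c$ and no cap. Each bid reaches sites of total $z$-value at least $1/(4K)$. So all bids succeed, and their amounts sum to at most $4K\sum o_\sigma z_\sigma$. Over all orders, opening the selected sites costs $\mathrm{O}(K^2)\cdot\mathrm{opt}$. Each $c$ now has an open site within $3R_c$ that offers $I_c$ for at most $p_c$.

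For each window $I$, scan the requests with $I_c=I$ by nondecreasing $R_c$. Make $c$ a center if the set $N_c=\{\sigma:d(c,\sigma)\le R_c\}$ is disjoint from the sets of the earlier centers for $I$. Each center buys $I$ at its open site, for at most
$$p_c\le4K\sum_{\sigma\in N_c}p_\sigma(I)\,y_{\sigma I}.$$
These prices sum to $\mathrm{O}(K)\cdot\mathrm{opt}$. Every request $c$ is then covered within distance $5R_c$, and $\sum_cR_c=\mathrm{O}(\mathrm{opt})$. □

**Theorem 6.** *For every $M\ge1$, offline CFLe has an $\mathrm{O}(\lg 2M)$-approximation.*

*Proof.* Ignore the core and run the 3-approximation for FLe [17]. Its solution costs at most $3\,\mathrm{opt}$. If it serves $c$ at $f_c$, put
$$\rho_c=d(c,f_c)+M\,h(f_c)\le(M+1)\,d(c,f_c)+M\,h(c).$$
By (1), these values sum to $\mathrm{O}(M)\cdot\mathrm{opt}$. Apply Lemma 3 with $\Gamma=2M$. A request whose value decreased uses a bought permit. Any other request keeps its FLe lease, and $\rho_c$ pays for its assignment and for a core edge from $f_c$ to $H$. Unused leases are dropped. □

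For $M=1$, the algorithm of [12] also combines a solution of FLe with a Steiner tree. The improvement below comes from observing that the dual solution of [17] already pays for joining the facilities to that tree.

**Theorem 7.** *If $M=1$, offline CFLe has a $(3+\alpha_{\mathrm{ST}})$-approximation.*

*Proof.* We recall the dual ascent of [17]. Each request has a value $v_c$, which grows from zero at unit rate until $c$ freezes. Request $c$ contributes $(v_c-d(c,f))^+$ to each lease at $f$ that is active at $t_c$. A lease is tight when its contributions equal its cost. Request $c$ freezes as soon as some tight lease $\ell_c$, active at $t_c$, is within distance $v_c$. No lease is overpaid, so $\sum_cv_c\le L^*+C^*$.

Scan the tight leases by nonincreasing length, and keep a lease unless it shares a positive contributor with one already kept. If $c$ contributes positively to a kept lease, assign it there. Otherwise, if $\ell_c$ is kept, assign $c$ to $\ell_c$. Call these requests direct.

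For each kept lease with a direct request, buy the lease and one copy on each side of it in time, shifting or dropping copies that start outside $[T]$. Also buy a core edge from its facility to one of its direct requests. For a direct request, $3v_c$ covers three times its contribution plus twice its distance. So the direct requests pay for these leases, these core edges and their own assignments.

For any other request $c$, the lease $\ell_c$ shares a positive contributor $c'$ with a kept lease $\ell'$ that is at least as long. One of the copies of $\ell'$ is therefore active at $t_c$. Request $c'$ froze no later than $\ell_c$ became tight, so $v_{c'}\le v_c$. Thus $c$ is served within distance $v_c+2v_{c'}\le3v_c$.

Finally, buy an approximate Steiner tree on $r$ and the clients. The optimum core and assignment edges connect these vertices, so the tree costs at most $\alpha_{\mathrm{ST}}(S^*+C^*)$. The total cost is at most $3(L^*+C^*)+\alpha_{\mathrm{ST}}(S^*+C^*)\le(3+\alpha_{\mathrm{ST}})\,\mathrm{opt}$. □

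## 6 Future research directions

Theorem 4 assumes ETH and uses a reduction of subexponential size. It would be interesting to know how much of it follows from $\mathrm{P}\ne\mathrm{NP}$ alone, and to find the best dependence on $K$ and on $M$. Our results concern offline CFLe only. For arbitrary scale factors, they leave open the online problem and the variants of [12] with leased core edges or several commodities.
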